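# The price of losslessness: When preprocessing forces separability and normality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Researchers who share data often reduce them first, each working alone. Blocker and Meng showed that such reductions lose nothing when the researchers' working models satisfy a distributed separability condition (DSC). With normal working models and normal measurement error, a mean and a variance from each researcher suffice. We ask the reverse question: what must be true of a scientific model if it permits any short lossless summaries at all?

We answer this for exchangeable units measured with Gaussian error of unknown mean and variance. If every site can reduce its $n$ observations to at most $n/4$ numbers without loss, then the DSC holds with normal working models, and two numbers per site were enough. The statement holds at a single sample size. It prescribes no form for the summaries and requires neither moments nor densities of the scientific model. Pooling the data before reducing them admits only the multivariate normal mixtures. For nonnegative signals that vary between units, no reduction in dimension is possible. We also correct a published counterexample to the necessity of the DSC.

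**Keywords:** data compression; distributed separability; exchangeability; measurement error; multiphase inference; sufficiency

## 1. What does lossless preprocessing presuppose?

### 1.1. Reversing the question

In the multiphase framework of Blocker and Meng (2013), a scientific model $p_X(X\mid\theta)$ generates variables $X$, and an observation model $p_Y(Y\mid X,\xi)$ generates noisy data $Y$. Each of $r$ preprocessors holds a part $Y_i$ and reports a summary $T_i(Y_i)$. Ideally, the summaries are jointly sufficient for $(\theta,\xi)$.

Blocker and Meng prove that this ideal is attained when each $T_i$ is sufficient under a working model $\tilde p_X$ for $X_i$, the observation model factors across preprocessors, and

$$
p_X(X\mid\theta)=\int\prod_{i=1}^r\tilde p_X\bigl(X_i\mid g_i(\eta)\bigr)\,\mathrm dp_\eta(\eta\mid\theta). \tag{1.1}
$$

This is the DSC. Saturated working models always satisfy it, but may compress nothing. The appealing case is that of normal working models, whose summaries do not grow with the data.

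Is that case one of many? Hierarchical models are very flexible, and averaging over an upper level might produce a likelihood simpler than any of its components. Clever preprocessors might then find short summaries that come from no working model at all. We show that, for exchangeable units under Gaussian error, this never happens. A short lossless summary certifies that (1.1) holds and that the working models can be taken to be normal.

### 1.2. Two settings from practice

In a microarray study, the sites are chips and the units are probes. A standard model for background correction adds a normal background, with chip-specific mean and variance, to an exponential signal (Irizarry et al. (2003)). One might hope that another signal distribution, or a hierarchical prior on it, would let each chip be archived in a few numbers.

In astronomical imaging, the sites are exposures and the units are sources. The detector adds an offset and Gaussian read noise to photon counts, and storage limits again favor short summaries.

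Both signals are nonnegative. Under the model of Section 2, Theorem 3 shows that exact preservation of the likelihood then leaves no room to discard even one dimension.

### 1.3. Related work

Xu and Chen (2012) gave a hidden-variable criterion for decentralized sufficiency that is close to the DSC. Like the theorem of Blocker and Meng, it runs from the structure of a model to the sufficiency of local statistics. De Heide (2026) discusses lossless reduction for an unknown later use in finite experiments.

Converses for independent observations are classical. The Darmois–Koopman–Pitman theorem says that reduction in dimension forces an exponential family; see Barndorff-Nielsen and Pedersen (1968). Dynkin (1951) and Ferguson (1962) identified the location and scale families of this kind. For a single site with i.i.d. units, our problem belongs to that theory. Its proofs use the additivity of the log-likelihood, which mixing destroys. Nor does sufficiency for a mixture imply sufficiency for its components.

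The literature on exchangeability usually starts from a specified symmetry or from predictive sufficiency (Diaconis and Freedman (1984), Fortini, Ladelli and Regazzini (2000)). Freedman (1963) and Smith (1981) derived normal mixtures from rotational invariance. Newman (2026b) showed that three rotation-invariant coordinates suffice in Freedman's theorem, following work on Gaussian marginals by Newman (2026a) and Zheng and Zhou (2026). Eberl (1983) and Berk (1986) characterized normality of dependent observations through sufficiency properties of linear statistics. These normal characterizations are the closest to ours, but each prescribes the symmetry, the marginal, or the form of the statistic. We prescribe only its dimension.

We borrow three ideas. Measuring sufficient dimension by a Jacobian rank goes back to Barankin and Katz (1959). Using two disjoint blocks of an exchangeable sequence to produce a square is standard, and underlies Newman's four-coordinate results. Normality is finally recognized through the cumulant criterion of Janson (1988).

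## 2. Models and summaries for noisy exchangeable data

### 2.1. A model for $r$ sites

Let $X=(X_{ij})$ be an $r\times n$ array. Row $X_i$ belongs to site $i$, and column $X^j$ describes unit $j$. We assume the following throughout, except where stated.

**(E)** For every $\theta$, the columns are the first $n$ terms of an infinite exchangeable sequence in $\mathbb R^r$.

**(G)** $Y_{ij}=X_{ij}+\varepsilon_{ij}$, where the $\varepsilon_{ij}\sim N(b_i,\sigma_i^2)$ are independent of each other and of $X$. The parameter $\xi=(b_i,\sigma_i)_{i\le r}$ ranges over a nonempty open set $\Xi$ that does not depend on $\theta$.

By de Finetti's theorem, the columns are i.i.d. from a random probability measure $F$ on $\mathbb R^r$. The law of $F$ may depend on $\theta$ in any way. We write $F_i$ for the $i$th marginal of $F$, and $F_{-i}$ for the joint law of the other coordinates. The set $\Xi$ may be arbitrarily small. Normal distributions are allowed to be degenerate.

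For fixed $\theta$, the density of $Y$ is a constant depending on $\xi$ times

$$
L(y;\xi)=E\exp\Bigl\{-\sum_{i,j}\frac{(y_{ij}-b_i-X_{ij})^2}{2\sigma_i^2}\Bigr\}. \tag{2.1}
$$

This function is positive, real-analytic in $(y,\xi)$, and entire in $y$.

### 2.2. Defining lossless summaries

**Definition 1.** A statistic $T$ with values in $\mathbb R^k$ is *lossless* if either

1. $T$ is continuously differentiable and sufficient for $(\theta,\xi)$, or
2. $T$ is continuous and the Neyman factorization of the continuous density through $T$ holds at every $y$, for all $(\theta,\xi)$.

It is *distributed* if $T=(T_1(Y_1),\ldots,T_r(Y_r))$, with $T_i$ taking values in $\mathbb R^{k_i}$. All dimensions are at least one.

Some regularity is needed for dimension to mean anything, since a continuous real function on $\mathbb R^n$ can be one-to-one off a null set (Denny (1964)).

**Definition 2.** The scientific model satisfies the *normal DSC* if, for every $\theta$, the law of $X$ is

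$$
\int\bigotimes_{i=1}^rN(\mu_i\mathbf 1,\tau_i^2I_n)\,\mathrm dp_\eta(\eta\mid\theta),\qquad \eta=(\mu_i,\tau_i)_{i\le r}, \tag{2.2}
$$

for some probability measure $p_\eta(\cdot\mid\theta)$.

### 2.3. Counting dimensions

Say that a family of smooth functions has *rank at most $k$* if, at every point, their gradients span a space of dimension at most $k$. Equivalently, all Jacobian minors of order $k+1$ vanish. The property survives linear combinations, composition with a common smooth map, and limits in which the gradients converge pointwise.

**Lemma 1.** *Fix $\theta$ and let $T$ be lossless.*

1. *The functions $L(\cdot;\xi)$, for all $\xi\in(\mathbb R\times(0,\infty))^r$, have rank at most $k$.*
2. *If $T$ is distributed, the functions*

$$
y\mapsto E\Bigl[\exp\Bigl\{-\frac{|y-b\mathbf 1-X_i|^2}{2\sigma^2}\Bigr\}\prod_{j=1}^n\chi_j(X^j_{-i})\Bigr],\qquad y\in\mathbb R^n, \tag{2.3}
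$$

*have rank at most $k_i$. Here $b\in\mathbb R$, $\sigma>0$, and each $\chi_j(z)$ is of the form $\cos(\omega_j^\top z)$ or $\sin(\omega_j^\top z)$.*

**Proof.** Let $f=(f_1,\ldots,f_{k+1})$ be smooth. Suppose it is a function of an $\mathbb R^k$-valued map $S$, either everywhere with $S$ continuous, or almost everywhere with $S$ of class $C^1$. We claim that $Df$ never has rank $k+1$.

Otherwise, $f$ is injective on each of a family of parallel $(k+1)$-dimensional discs filling an open set. In the first case, $S$ maps a disc continuously and injectively into $\mathbb R^k$, contradicting invariance of domain. In the second, Fubini's theorem gives a disc on which $S$ is injective off a null set. Near a point where the restriction of $S$ has maximal rank, there are $C^1$ coordinates in which $S$ ignores the last coordinate. Fubini's theorem again gives a contradiction.

Apply the claim to $f_s=\log L(\cdot;\xi_s)-\log L(\cdot;\xi_0)$ with $\xi_0,\ldots,\xi_{k+1}\in\Xi$. The minors vanish, and by analyticity they vanish for all values of the $\xi_s$. Now send the variances in $\xi_0$ to infinity. Then $\nabla\log L(y;\xi_0)\to0$, and (1) follows.

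For (2), regard each $f_s$ as a function of $y_i$, with $y_{-i}$ fixed at a value that may depend on $s$, and take $S=T_i$. In the $C^1$ case this is legitimate for almost every choice of these values, and continuity of the minors covers the rest. Hence the functions $y_i\mapsto L(y_i,y_{-i};\xi)$, for all $y_{-i}$ and $\xi$, have rank at most $k_i$. Set $b_{-i}=0$ and integrate against $\prod_j\chi_j(y^j_{-i})\,\mathrm dy_{-i}$. The result is a positive multiple of (2.3), and its gradient lies in the same span. ∎

## 3. Two numbers or very many

### 3.1. Determining who can compress

**Theorem 1.** *Let $T$ be distributed and lossless. If $k_i\le n/4$, then for every $\theta$, almost surely,*

$$
F=F_i\otimes F_{-i}\qquad\text{and}\qquad F_i\text{ is normal}. \tag{3.1}
$$

*Consequently, for $n\ge8$ the following are equivalent.*

1. *Some distributed lossless summary has $k_i\le n/4$ for every $i$.*
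2. *The scientific model satisfies the normal DSC.*
3. *The summaries $T_i=(\sum_jY_{ij},\sum_jY_{ij}^2)$ are jointly lossless.*

Conclusion (3.1) puts no restriction on the other sites. They may report all of their raw data.

The proof compares two counts. A short summary confines certain second derivatives of the likelihood to a space of small dimension. Exchangeability expresses these derivatives as mean squares, so they cannot cancel under mixing. If $F_i$ is not normal, they decay at too many different rates as the noise grows.

We work in a dimension $d$ that will be either $1$ or $r$. Let $F$ be a random probability measure on $\mathbb R^d$, let $a$ be a unit vector, and let $F^a$ be the law of $a^\top z$ under $F$. For $x\in\mathbb R$, $\sigma\ge1$ and $w\in\mathbb R^n$, put

$$
u(x)=\int e^{-|xa-z/\sigma|^2/2}F(\mathrm dz),\qquad
\Lambda(w;x,\sigma)=E\prod_{j=1}^nu(x+w_j/\sigma). \tag{3.2}
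$$

With $\psi=\log u$, define functions of $(x,\sigma)$ by

$$
g_l=\frac{u^{n/2}\psi^{(l)}}{l!\,\sigma^l},\qquad h_l=E[u^{n/2}g_l],\qquad Q_v=E\Bigl[\Bigl(\sum_{l=1}^mv_lg_l\Bigr)^2\Bigr].
$$

Here $m=\lfloor n/2\rfloor$, $v\in\mathbb R^m$, and derivatives are taken in $x$.

#### What a short summary implies

**Lemma 2.** *Suppose the functions $\Lambda(\cdot;x,\sigma)$ have rank at most $k<m$. There is a subspace $H\subset\mathbb R^m$ of dimension $m-k$ such that*

1. *$\sum_lv_lh_l=0$ for every $v\in H$;*
2. *$h_1,\ldots,h_m$ and the $Q_v$, $v\in H$, together span a space of dimension at most $k$.*

*The same holds if $x$ is fixed at $0$ in both the hypothesis and the conclusion.*

**Proof.** Set $w_n=0$ if $n$ is odd. Let $p_l=\sum_{j\le m}w_j^l$ and $q_l=\sum_{j\le m}w_{m+j}^l$, and write $p=(p_1,\ldots,p_m)$ and $q=(q_1,\ldots,q_m)$. A symmetric entire function on $\mathbb C^m$ is an entire function of the first $m$ power sums. Thus $\prod_{j\le m}u(x+w_j/\sigma)=U(p)$ with $U$ entire, and

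$$
\Lambda=E\bigl[u(x)^{n-2m}U(p)U(q)\bigr].
$$

We have $|u(x+\mathrm iy)|\le e^{y^2/2}$, and bounded $p$ correspond to bounded $w_1,\ldots,w_m$. So $\Lambda$ is entire in $(p,q)$ and may be differentiated under the expectation. It is real for real $(p,q)$. The change of variables is a local diffeomorphism wherever the $w_j$ are real and distinct. The rank bound therefore holds on an open set of $(p,q)$, and by analyticity on all of $\mathbb R^{2m}$.

Near the origin,

$$
\log U=m\psi(x)+\sum_{l\ge1}\frac{\psi^{(l)}(x)}{l!\,\sigma^l}\,p_l .
$$

For $l>m$, the power sum $p_l$ is a polynomial in $p$ without constant or linear terms. Hence, at $p=q=0$ and for $l,l'\le m$,

$$
\frac{\partial\Lambda}{\partial p_l}=h_l,\qquad\frac{\partial^2\Lambda}{\partial p_l\,\partial q_{l'}}=E[g_lg_{l'}]. \tag{3.3}
$$

Let $k_0\le k$ be the largest dimension spanned by the gradients. By analyticity it is attained on a dense open subset of $\mathbb R^{2m}$. At a point $\zeta$ of this set, choose members $\lambda=(\lambda_1,\ldots,\lambda_{k_0})$ of the family with independent gradients. Near $\zeta$, every member has the form $\Lambda=\Psi_{x,\sigma}\circ\lambda$ with $\Psi_{x,\sigma}$ smooth.

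Choose an $(m-k)$-dimensional space $H_\zeta$ of vectors $v$ such that $D\lambda(v,0)=0$ at $\zeta$. For these $v$, we have $D\Lambda(v,0)=0$, and the chain rule gives

$$
D^2\Lambda\bigl((v,0),(0,v)\bigr)=D\Psi_{x,\sigma}\,D^2\lambda\bigl((v,0),(0,v)\bigr)=D\Lambda(v^*).
$$

Here $v^*$ solves $D\lambda(v^*)=D^2\lambda((v,0),(0,v))$ and does not depend on $(x,\sigma)$. As functions of $(x,\sigma)$, these second derivatives thus lie in the $k_0$-dimensional span of the first derivatives at $\zeta$.

Let $\zeta\to0$ along a sequence for which $H_\zeta$ converges to a subspace $H$. The identity $D\Lambda(v,0)=0$ passes to the limit. So does the bound on dimension, since it states that determinants of function values vanish. By (3.3), these limits are (1) and (2). Nothing in the argument required $x$ to vary. ∎

#### What non-normality implies

For a possibly random function $f(x,\sigma)$, define

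$$
\|f\|_\sigma=\sup_x\{Ef(x,\sigma)^2\}^{1/2},\qquad
\operatorname{ord}f=\sup\{c:\|f\|_\sigma=O(\sigma^{-c})\text{ as }\sigma\to\infty\}.
$$

If $\operatorname{ord}f<\operatorname{ord}\tilde f$, then $\operatorname{ord}(f+\tilde f)=\operatorname{ord}f$. Functions with distinct finite orders are therefore linearly independent. Put $\nu_l=\operatorname{ord}g_l$.

We use two published results.

* **The Landau–Kolmogorov inequality** (Kolmogorov (1939)). For smooth $\phi$ on $\mathbb R$ and $M\ge2$,
$$\sup|\phi'|\le C_M(\sup|\phi|)^{1-1/M}(\sup|\phi^{(M)}|)^{1/M}.$$
* **Janson's criterion** (Janson (1988)). Suppose a sequence of laws has all moments, mean $0$ and variance $1$. If its $l$th cumulant tends to $0$ for every sufficiently large $l$, then it converges weakly to $N(0,1)$.

**Lemma 3.**

1. *For $l\ge1$, we have $\nu_l\ge l$ and $\nu_{l+1}\ge\nu_l+1$.*
2. *We have $\operatorname{ord}h_l\ge l$, with equality for $l=1,2$.*
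3. *Suppose $F^a$ is non-normal with positive probability. Then $\nu_l\le2l$ for all $l$ in an infinite set $B$ that does not depend on $n$. In particular, every $\nu_l$ is finite.*

**Proof.** The function $u$ is an integral of translates of $e^{-x^2/2}$ against a measure of mass at most one. For $0<\epsilon<1$, each derivative of $e^{-x^2/2}$ is bounded by a multiple of $e^{-(1-\epsilon)x^2/2}$. Hölder's inequality gives $|u^{(j)}|\le C_{j,\epsilon}u^{1-\epsilon}$. Now $u\le1$, and each $\psi^{(l)}$ is a polynomial in the ratios $u^{(j)}/u$. Thus, for every $c>0$ and every polynomial $P$,

$$
u^cP(\psi',\psi'',\ldots)\quad\text{is bounded uniformly in }(x,\sigma,F). \tag{3.4}
$$

This gives $\nu_l\ge l$ and $\operatorname{ord}h_l\ge l$.

Put $f_l=u^{n/2}\psi^{(l)}$, so that $f_{l+1}=f_l'-(n/2)\psi'f_l$. By (3.4), each derivative of $f_l$ is uniformly bounded. Apply the Landau–Kolmogorov inequality to $x\mapsto E[Zf_l(x)]$ and take the supremum over $EZ^2\le1$. This yields $\|f_l'\|_\sigma\le C\|f_l\|_\sigma^{1-1/M}$. Also,

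$$
E[(\psi')^2f_l^2]\le(Ef_l^2)^{1-1/M}\bigl(E[(\psi')^{2M}f_l^2]\bigr)^{1/M},
$$

and the last factor is bounded by (3.4). Hence $\|f_{l+1}\|_\sigma\le C\|f_l\|_\sigma^{1-1/M}$, with $C$ independent of $\sigma$. As $M$ is arbitrary, $\operatorname{ord}f_{l+1}\ge\operatorname{ord}f_l$. This proves (1).

For each $F$, the function $u$ and its derivatives converge to $e^{-x^2/2}$ and its derivatives as $\sigma\to\infty$. By bounded convergence, $\sigma h_1\to-xe^{-nx^2/2}$ and $2\sigma^2h_2\to-e^{-nx^2/2}$. This proves (2).

For (3), let $G_\sigma$ be the law of $a^\top z$ under the probability measure proportional to $e^{-|z|^2/(2\sigma^2)}F(\mathrm dz)$. It has all moments and converges weakly to $F^a$. Since

$$
u(x)=u(0)e^{-x^2/2}\int e^{xs/\sigma}G_\sigma(\mathrm ds),
$$

its cumulants satisfy

$$
l!\,\sigma^{2l}g_l(0,\sigma)=u(0)^{n/2}\kappa_l(G_\sigma),\qquad l\ge3. \tag{3.5}
$$

Let $B$ be the set of $l\ge3$ for which $\kappa_l(G_\sigma)$ does not tend to $0$ in probability. As $u(0)\to1$, (3.5) gives $\nu_l\le2l$ for $l\in B$.

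Suppose $B$ is finite. A diagonal argument gives a sequence $\sigma\to\infty$ along which, almost surely, $\kappa_l(G_\sigma)\to0$ for all large $l$. Fix such an $F$. If $F^a$ is not a point mass, the variances of $G_\sigma$ stay away from zero, so the high cumulants of the standardized laws also tend to $0$. By Janson's criterion, the standardized laws converge to $N(0,1)$. Convergence of types makes $F^a$ normal, contrary to hypothesis. So $B$ is infinite, and (1) then makes every $\nu_l$ finite. ∎

#### Comparing the counts

**Proposition 1.** *If the functions $\Lambda(\cdot;x,\sigma)$ have rank at most $k$, where $1\le k\le n/4$, then $F^a$ is almost surely normal.*

**Proof.** Suppose not. Since $m\ge2k>k$, Lemma 2 supplies a space $H$. By Lemma 3(2), the identity $\sum_lv_lh_l=0$ forces $v_1=v_2=0$ on $H$.

Choose a basis of $H$ whose first nonzero entries occur in distinct positions. If that position is $l$ for the basis vector $v$, then $l\ge3$. The $\nu_l$ are finite and strictly increasing, so $\operatorname{ord}Q_v=2\nu_l\ge6$.

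These $m-k$ functions, together with $h_1$ and $h_2$, have distinct finite orders. Lemma 2(2) gives $m-k+2\le k$, contradicting $m\ge2k$. ∎

**Proof of Theorem 1.** Fix $\theta$. Taking $\chi_j=1$ and $b=-\sigma x$ in (2.3) gives (3.2) for the measure $F_i$, with $d=1$. By Lemma 1 and Proposition 1, $F_i$ is almost surely normal.

For independence, let $\chi(z)$ be $\cos(\omega^\top z)$ or $\sin(\omega^\top z)$, and put

$$
u_\chi(x)=\int e^{-(x-z_i)^2/2}\chi(z_{-i})F(\mathrm dz),\qquad\rho=u_\chi/u_1 .
$$

Fix $x$ and write $\rho_j=\rho(x+w_j)$. For distinct $j_1,\ldots,j_4$, the function

$$
\Gamma(w)=E\Bigl[(\rho_{j_1}-\rho_{j_2})(\rho_{j_3}-\rho_{j_4})\prod_{j=1}^nu_1(x+w_j)\Bigr]
$$

is a signed sum of four functions (2.3) with $\sigma=1$. Its integrand is entire and locally bounded uniformly in $F$. Its Taylor expansion begins with

$$
E[\rho'(x)^2u_1(x)^n]\,(w_{j_1}-w_{j_2})(w_{j_3}-w_{j_4}).
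$$

Suppose this expectation is positive. Passing to the limit of $\epsilon^{-2}\Gamma(\epsilon w)$ as $\epsilon\to0$ shows that the quadratics $(w_{j_1}-w_{j_2})(w_{j_3}-w_{j_4})$ have rank at most $k_i$. Evaluate their gradients at the coordinate vector $\mathbf e_n$, with $j_3=n$. We obtain every $\mathbf e_{j_1}-\mathbf e_{j_2}$ with $j_1,j_2<n$. Thus $k_i\ge n-2$, which is impossible when $1\le k_i\le n/4$.

So $\rho'(x)=0$ almost surely. Taking $x$ and $\omega$ rational, we find that almost surely $u_\chi$ is a constant multiple of $u_1$ for every rational $\omega$. Fourier transformation in $x$ gives

$$
\int e^{\mathrm itz_i}\chi(z_{-i})\,\mathrm dF=\int e^{\mathrm itz_i}\,\mathrm dF\int\chi(z_{-i})\,\mathrm dF .
$$

The characteristic function of $F$ therefore factors, proving (3.1).

If (3.1) holds at every site, then $F$ is a product of normal laws, so (1) implies (2). Under (2), the density of $Y$ is a mixture of functions of the row sums and sums of squares, which gives (3). This step is the normal case of Theorem 1 of Blocker and Meng (2013). Finally, (3) implies (1) when $n\ge8$. ∎

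### 3.2. Would pooling help?

One might blame this rigidity on the separation of the preprocessors. Bringing their data together permits correlation between sites, but nothing else.

**Theorem 2.** *If any lossless summary, distributed or not, has dimension $k\le n/4$, then for every $\theta$ the measure $F$ is almost surely multivariate normal. In that case, the $r(r+3)/2$ first and second sample moments of the columns of $Y$ are lossless.*

**Proof.** In (2.1), set $y^j=w_ja$, $b=-\sigma xa$, and every $\sigma_i=\sigma$. This gives (3.2) with $d=r$. By Lemma 1 and Proposition 1, almost surely $F^a$ is normal for all $a$ in a countable dense set of directions. Weak limits of normal laws are normal, so this holds for all $a$.

Given a normal $F$, the columns of $Y$ are i.i.d. normal. Their density is a function of the stated moments, and so is its average over $F$. ∎

### 3.3. When everything must be kept

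For intensities and counts, the bound can be made exact.

**Theorem 3.** *Let $n\ge2$. Suppose that, for some $\theta$, $X_{i1}\ge0$ almost surely and $P(X_{i1}\ne X_{i2})>0$. Then every distributed lossless summary has $k_i\ge n$.*

**Proof.** Put $K_\sigma(w)=E\exp(-|w-X_i/\sigma|^2/2)$. By Lemma 1, the functions $y\mapsto K_\sigma(y/\sigma+x\mathbf 1)$, for $x\in\mathbb R$ and $\sigma>0$, have rank at most $k_i$. Let $W(y)$ be the span of their gradients. Let $R$ be the set on which its dimension takes its largest value $k_0$. This set is open, has full measure, and is invariant under permutations of the coordinates.

First let $\sigma\to\infty$. Each derivative of $K_\sigma$ is uniformly bounded and converges to the corresponding derivative of $e^{-|w|^2/2}$. Taking $x=1$ gives $\mathbf 1\in W(y)$. By symmetry, $\nabla K_\sigma(0)$ is a multiple of $\mathbf 1$, and

$$
\sigma\{\nabla K_\sigma(y/\sigma)-\nabla K_\sigma(0)\}\to-y .
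$$

Hence also $y\in W(y)$.

Next let $\sigma\to0$. Then $-2\sigma^2\log K_\sigma(y/\sigma)$ tends to $\delta(y)$, the squared distance from $y$ to the support $\mathcal S$ of $X_i$. Through each $y\in R$ passes a local submanifold, with tangent space $W(y)^\perp$, on which every member of the family is constant. The limit $\delta$ is constant there too. So $\nabla\delta(y)\in W(y)$ wherever $\delta$ is differentiable in $R$.

If $s\in\mathcal S$, then any vector whose entries are chosen from those of $s$, with repetition allowed, is in $\mathcal S$. Indeed, for open intervals $I_j\ni s_j$, the inequality $E\prod_jF_i(I_j)>0$ says that with positive probability all the $F_i(I_j)$ are positive.

Now suppose $y_1,\ldots,y_{n-1}<0$. Replacing $s_1,\ldots,s_{n-1}$ by $\min_js_j\ge0$ cannot increase the distance to $y$. In this region, therefore,

$$
\delta(y)=|y|^2+\gamma(\mathbf 1^\top y,y_n),\qquad
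\gamma(t,t')=\inf\{(n-1)\alpha^2+\beta^2-2\alpha t-2(\beta-\alpha)t'\}.
$$

The infimum is over $\alpha\le\beta$ with $(\alpha,\ldots,\alpha,\beta)\in\mathcal S$, and the region maps onto $\{t<t'\}$.

The function $\gamma$ is finite and concave. Some admissible pair has $\alpha<\beta$, so $\gamma(t,t')\to-\infty$ as $t'\to\infty$ for each $t$. Thus $\gamma$ is differentiable with $\partial\gamma/\partial t'\ne0$ on a subset of $\{t<t'\}$ of positive measure. Since $W(y)$ contains $y$, $\mathbf 1$ and $\nabla\delta(y)$, it contains $\mathbf e_n$ for all $y$ in a set of positive measure.

Adjoin the function $y\mapsto y_n$ to the family. The minors of order $k_0+1$ vanish on that set, and hence everywhere by analyticity. So $\mathbf e_n\in W(y)$ throughout $R$. By symmetry the same holds for every $\mathbf e_j$, and $k_i\ge k_0=n$. ∎

### 3.4. How much must be unknown?

The conclusion of Theorem 1 survives exact calibration of the offsets, though our proof then gives no linear bound.

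**Theorem 4.** *Suppose the $b_i$ are known and only $(\sigma_1,\ldots,\sigma_r)$ ranges over an open set. For each $\theta$, use the same infinite exchangeable sequence at every sample size. If, for a fixed $k$ and infinitely many $n$, some distributed lossless summary has $k_i\le k$, then (3.1) holds almost surely for every $\theta$.*

**Proof.** Take $b=0$. The proof of Lemma 1 applies with the offsets held at zero, so Lemma 2 applies to $F_i$ with $x=0$. Define orders using $x=0$ in place of the supremum over $x$. By (3.4) and (3.5), we still have $\nu_l\ge l$ for all $l$, and $\nu_l\le2l$ for $l\in B$.

Suppose $F_i$ is non-normal with positive probability, so that $B$ is infinite. Choose $l_1,\ldots,l_{2k+1}\in B$ with $l_{s+1}>2l_s$, and an admissible $n\ge4l_{2k+1}$. Let $l_s^*$ be the largest minimizer of $\nu_l$ over $l_s\le l\le m$. Then

$$
l_s\le l_s^*\le\nu_{l_s^*}\le2l_s .
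$$

The $l_s^*$ are therefore distinct, as are the $\nu_{l_s^*}$.

The first nonzero entries of vectors in $H$ occupy $m-k$ different positions. At least $k+1$ of the $l_s^*$ are among them. For a corresponding vector $v$, every later term has larger order, so $\operatorname{ord}Q_v=2\nu_{l_s^*}$. This gives $k+1$ independent functions and contradicts Lemma 2.

The proof of independence is unchanged, except that we expand about the data point $x\mathbf 1$ and take $n\ge4k$. ∎

#### Sufficiency for $\theta$ alone

The role of $\xi$ can also be played by part of $\theta$. Suppose the scientific model is closed under adding independent normal effects whose site-specific means and variances range over an open set. Then Theorem 1 applies to sufficiency for $\theta$ alone, with $\xi$ either known or integrated against a prior.

To see this, absorb $\varepsilon$ into $X$ and treat the added effects as the noise. The array $X+\varepsilon$ satisfies (E), with $F$ replaced by $F*\bigotimes_iN(b_i,\sigma_i^2)$. Dividing characteristic functions transfers (3.1) back to $F$.

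### 3.5. Counterexamples and a correction

Finite exchangeability cannot replace (E). Let $r=1$ and $n\ge2$, and let $X$ be uniform on the sphere of radius $\theta$. Then (2.1) depends on $y$ only through $|y-b\mathbf 1|$, so two numbers are lossless. Yet $X$ has no representation (2.2).

Nor can we drop all uncertainty about the noise. Let $r=2$ and $n\ge2$, with known $N(0,1)$ errors and $\theta\in\mathbb R^2$. Put $X^j=\theta+(S_j,S_j)$, where the $S_j$ are i.i.d. signs with $P(S_j=s)\propto e^{s(\theta_1+\theta_2)}$. Summing over the signs gives

$$
p_Y(y\mid\theta)\propto\prod_{j=1}^ne^{-|y^j-\theta|^2/2}\cosh(y_{1j}+y_{2j}). \tag{3.6}
$$

The two row sums are jointly sufficient, although both parts of (3.1) fail.

More strongly, no working models can satisfy the DSC here while making the row sums locally sufficient. If they did, (3.6) would equal $A_1(y_1)A_2(y_2)f_\theta(T_1,T_2)$ almost everywhere. Its logarithm would then have zero mixed derivative when each row is moved in the direction $\mathbf e_1-\mathbf e_2$. That derivative is in fact

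$$
\operatorname{sech}^2(y_{11}+y_{21})+\operatorname{sech}^2(y_{12}+y_{22})>0 .
$$

This confirms the assertion of Blocker and Meng (2013, Section 3.4) that the DSC is not necessary in general. Their own example, however, does not establish it. They take $X_{1j}=\theta Z_{1j}$ and $X_{2j}=\theta|Z_{2j}|\operatorname{sign}(X_{1j})$, with independent standard normal $Z_{ij}$ and errors. They state that $(|Y_1|^2,|Y_2|^2)$ is sufficient for $\theta$.

The density of a column of $X$ is the $N(0,\theta^2I_2)$ density times $1+\operatorname{sign}(x_1)\operatorname{sign}(x_2)$. So the density of a column of $Y$ is the $N(0,(1+\theta^2)I_2)$ density times

$$
1+\{2\Phi(cy_1)-1\}\{2\Phi(cy_2)-1\},\qquad c=\theta/\sqrt{1+\theta^2},
$$

where $\Phi$ is the standard normal distribution function. Reversing the sign of one observation preserves both norms, but changes the likelihood by a factor that depends on $\theta$. The norms are sufficient before the noise is added, but not afterwards. Example (3.6) provides a replacement.

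## 4. From exact to approximate

### 4.1. What the results say about practice

Under (E) and (G), each site can either be summarized by two numbers or needs more than $n/4$. No choice of hierarchical prior, and no agreement among preprocessors, opens up the range between. A preprocessor who issues a short summary for a non-normal population has necessarily altered the joint likelihood of $(\theta,\xi)$. The useful questions then concern how much has been lost and whether the loss affects $\theta$.

### 4.2. What remains open?

The raw data have dimension $n$, so the threshold $n/4$ is correct up to a factor of four. We have not determined the best constant. In view of Theorem 3, it is natural to ask whether, for large $n$, every site that violates (3.1) must keep all $n$ dimensions.

Our arguments also use analytic continuation to arbitrarily large noise levels, and so give no quantitative lower bound on the information lost. Bounding that loss in terms of the distance from the normal DSC would turn this exact characterization into a guide for approximate preprocessing.
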